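# How Much an Adaptive Analyst Gains in Reshuffled Gaussian Training at Fixed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The pair that Chua et al. conjectured to be the worst case for shuffled training with Gaussian noise is known not to dominate adaptive queries. The size of the excess was left open. We determine its order for fresh reshuffling and zero-out adjacency. Fix the noise multiplier, let the number $T$ of batches per epoch be large, and take $E\le T$ epochs and $\delta\le 1/T$ bounded below by a fixed power of $1/T$. The worst-case epsilon over all adaptive analysts and heterogeneous datasets then equals the epsilon of the pair times $1+\Theta(1/(ET))$. One adaptive query already attains this order. The proof uses an identity in which a single clone makes the other batches candidates for the differing item. The identity also gives an explicit accountant. With 1000 batches, five epochs and $\delta=10^{-8}$, it lowers the previous upper bound from 7.97 to 6.9 at noise multiplier 1, and from 0.71 to 0.5 at noise multiplier 2.

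## I. INTRODUCTION

When training reads a shuffled dataset in batches of equal size, the differing item displaces a common one. An analyst can enlarge the visible change by sending the differing item to $+1$ and all common items to $-1$. With $T$ batches and noise multiplier $\sigma$, this antipodal query produces the pair of Chua et al. [1],

$$P_S=\frac1T\sum_{j=1}^T N(2e_j,\sigma^2I),\qquad Q_S=\frac1T\sum_{j=1}^T N(e_j,\sigma^2I).\tag{1}$$

Over $E$ reshuffled epochs it produces the $E$-fold product [2].

The manuscript [3] shows that an adaptive analyst does strictly better than (1), and it gives an accountant valid for all analysts. It leaves open how far the worst-case epsilon $\varepsilon^*$ lies above the epsilon $\varepsilon_{\rm pair}$ of the product. We prove that, for fixed $\sigma$ and $A\ge1$, large $T$, $E\le T$ and $T^{-A}\le\delta\le 1/T$,

$$\varepsilon^*=\varepsilon_{\rm pair}\Bigl(1+\Theta\bigl(\tfrac1{ET}\bigr)\Bigr).\tag{2}$$

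In absolute terms the gap has order $E^{-1/2}T^{-3/2}\sqrt{\log T}$. Within this range it therefore shrinks as epochs are added.

We also narrow the brackets of [3] at $T=1000$ and $\delta=10^{-8}$.

| $E$ | $\sigma$ | Lower bound [3] | Upper bound [3] | New upper bound |
|---|---|---|---|---|
| 5 | 1 | 6.423 | 7.97 | **6.9** |
| 5 | 2 | 0.338 | 0.71 | **0.5** |
| 1 | 1 | 5.106 | 5.64 | **5.13** |

In [3], only the batches that emit a null clone can hide the differing item, and these are a small fraction of the epoch. We use a clone differently. A common item that emits a clone has not used its own query value, so its label is free to be attached to the differing item. All labels can then be revealed without locating that item.

Section III states the result, and Section IV proves the one-clone identity. Section V derives (2), and Section VI derives the numerical bounds.

## II. RELATED WORK AND CONTRIBUTION

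The closest work is [3], whose Theorem 1 we improve. We use its reduction to batches of size one. We also use its observation that reversing the last query can increase the divergence, and Appendix C measures that increase.

Splitting a shared component off every kernel is the idea behind the privacy blanket of Balle et al. [4] and the clones of Feldman, McMillan, and Talwar [5]. Writing a divergence as the expected positive part of a likelihood sum also follows [4]. Erlingsson et al. [6] and Balle et al. [7] analyze adaptive shuffling by moving the differing item into a random position of a fixed sequence. Our identity combines the two devices: one clone supplies the spare label that such a move requires.

Takagi and Liew [8] find the leading asymptotics of the blanket bound for a fixed local randomizer. For Gaussian noise their upper and lower constants differ. Random allocation has a tight dominating pair [9], [10], and van Dijk and Ertan [11] study its Gaussian limit. Those results concern independent assignments and do not cover fixed-size batches.

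Our remaining tools are classical. They are Lindeberg replacement, Gaussian interpolation, the Gaussian Poincaré and isoperimetric inequalities [12], and truncation in the style of Fuk and Nagaev [13]. The numerical part uses composition of dominating pairs [14] and interpolation of privacy profiles [15]. The contributions are the one-clone identity, a comparison whose cost is paid once for the whole run, and the matching lower bound.

## III. MODEL AND MAIN GUARANTEE

The model is that of [3]. Each of $E$ epochs permutes $bT$ items independently and uniformly, and cuts them into $T$ batches of size $b$. Before each step the analyst sees all earlier releases and picks a measurable query $\psi_t$ into the unit ball of $\mathbb R^d$, with $\psi_t(\perp)=0$. The step releases the sum of $\psi_t$ over the batch plus $N(0,\sigma^2I)$ noise. The permutations stay hidden. The transcript has law $P$, or law $Q$ when the differing item is replaced by $\perp$.

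For real $k$ put

$$H(k)=\int(dP-k\,dQ)_+,\qquad H_0(k)=\int\bigl(dP_S^{\otimes E}-k\,dQ_S^{\otimes E}\bigr)_+ .$$

The forward divergence at $\varepsilon$ is $H(e^\varepsilon)$. The reverse divergence is

$$\int(dQ-e^\varepsilon dP)_+=1-e^\varepsilon+e^\varepsilon H(e^{-\varepsilon}).\tag{3}$$

Let $\varepsilon^*_{E,T,\sigma}(\delta)$ be the least $\varepsilon$ at which both are at most $\delta$ for every analyst, dataset, $b$ and $d$. Define $\varepsilon_{\rm pair}(\delta)$ in the same way from $H_0$.

**Theorem 1 (Sharp adaptive accounting).**

*(a) Fix $\sigma>0$ and $A\ge1$. There are $c,C,T_0>0$, depending only on $\sigma$ and $A$, such that for $T\ge T_0$, $1\le E\le T$ and $T^{-A}\le\delta\le1/T$,*

$$\frac{c}{ET}\le\frac{\varepsilon^*_{E,T,\sigma}(\delta)}{\varepsilon_{\rm pair}(\delta)}-1\le\frac{C}{ET},\qquad c\le\frac{\varepsilon_{\rm pair}(\delta)}{\sqrt{E\log T/T}}\le C .$$

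*(b) At $\delta=10^{-8}$,*

$$\varepsilon^*_{5,1000,1}(\delta)\le6.9,\qquad\varepsilon^*_{5,1000,2}(\delta)\le0.5,\qquad\varepsilon^*_{1,1000,1}(\delta)\le5.13 .$$

Throughout, $\mu=1/\sigma$ and $n=T-1$. In the proof of (a), $T$ is large. The constants $c,C$ may change from line to line, and they and the constants in $\asymp$ depend only on the fixed parameters. A quantity is *negligible* if it is $O(T^{-B})$ for every $B$, uniformly in everything except $B$ and the fixed parameters.

## IV. ONE CLONE AND A KNOWN BACKGROUND

### A. Single items of unit norm

Section IV-A of [3] constructs data-independent side information for an epoch. It consists of $T$ representatives, including the differing item, and the placement of all other items. Given this information, an invertible causal translation turns the epoch into a shuffle of the representatives with $b=1$. Draw the side information for all epochs in advance. By convexity of the divergences, it suffices to prove upper bounds for $b=1$.

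Next append the coordinate $\sqrt{1-\|\psi_t(x)\|^2}$ to the query value of each item other than the replacement $\perp$. The original transcript is a projection of the new one. After division by $\sigma$, the differing item, its replacement and the common items have densities

$$p_t=N(\mu a_t,I),\qquad q_t=N(0,I),\qquad f_{t,i}=N(\mu a_{t,i},I),\quad1\le i\le n .$$

The vectors $a_t$ and $a_{t,i}$ have norm one and are determined by the history.

### B. The pivot identity

Fix an epoch and its incoming history. Let $\omega_t$ be any probability density determined by the history before step $t$, and put $f^\lambda_{t,i}=(f_{t,i}-\lambda\omega_t)_+$. Let $\pi$ be a uniform bijection from $\{1,\dots,T\}$ to $\{0,\dots,n\}$. We call $s=\pi^{-1}(0)$ the pivot. For a linear combination $h$ of $p$ and $q$, define

$$D^\lambda[h]=\mathbb E_\pi\Bigl[h_s\prod_{t\ne s}f^\lambda_{t,\pi(t)}\Bigr],\qquad M^\lambda[h]=\mathbb E_\pi\Bigl[\omega_s\sum_{j\ne s}\chi_jh_j\prod_{t\ne s,j}f^\lambda_{t,\pi(t)}\Bigr],$$

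where $\chi_j=\mathbf 1\{f_{s,\pi(j)}>\lambda\omega_s\}$. Each density is evaluated at the release with its time index. The two epoch densities are $D^0[p]$ and $D^0[q]$.

**Lemma 2 (Pivot identity).** *At every transcript, $D^\lambda[h]$ is Lipschitz in $\lambda\in[0,1]$, with derivative $-M^\lambda[h]$ almost everywhere.*

*Proof.* Each factor is piecewise linear in $\lambda$. By the product rule, minus the derivative equals

$$\mathbb E_\pi\sum_{j\ne s}h_s\,\omega_j\mathbf 1\{f_{j,\pi(j)}>\lambda\omega_j\}\prod_{t\ne s,j}f^\lambda_{t,\pi(t)} .$$

Exchange the labels at $s$ and $j$, and exchange the names of these two positions. This permutes the pairs $(\pi,j)$ and turns the sum into $M^\lambda[h]$. ∎

In $M^\lambda$, the kernel at position $t$ is the same for every location $j\ne t$ of the differing item. This allows the contributions of different locations to cancel.

### C. An experiment with known kernels

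For part (a), take $\omega_t=N(-\mu a_t,I)$ and set $f_{t,0}=\omega_t$. For $f=f_{t,i}$ with $0\le i\le n$, and for $0\le\lambda\le T^{-1/2}$, put

$$W=\frac{\omega_t}{f},\qquad\hat W=\min(W,T^{1/4}),\qquad\tilde f=f\,\frac{1-\lambda\hat W}{1-\lambda\mathbb E_f\hat W}.\tag{4}$$

Then $\tilde f$ is a probability density between $f/2$ and $3f/2$, and $\tilde f_{t,0}=\omega_t$. Under $f$ and under $\omega_t$, the variable $\log W$ is Gaussian with bounded mean and variance. Hence $\mathbb E_f(W-\hat W)^4$ and $\omega_t(W\ge\sqrt T)$ are negligible.

Define a reference law $R$ as follows. Each epoch draws $\pi$, and draws $\lambda\in[0,T^{-1/2}]$ with density proportional to $(1-\lambda)^n$. Step $t$ then emits from $\tilde f_t=\tilde f_{t,\pi(t)}$. For epoch $e$ put

$$U_e=\frac1T\sum_t\frac{p_t}{\tilde f_t},\qquad V_e=\frac1T\sum_t\frac{q_t}{\tilde f_t}.$$

**Lemma 3 (Known background).** *For $E\le T$ and $0<k\le T$,*

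$$H(k)\le\mathbb E_R\Bigl(\prod_eU_e-k\prod_eV_e\Bigr)_++\text{negligible}.$$

*Proof.* Let $h$ be $p$ or $q$, and let $\lambda_0=T^{-1/2}$. Integrating the derivative of $(1-\lambda)D^\lambda$ gives

$$D^0[h]=\int_0^{\lambda_0}\bigl(D^\lambda[h]+(1-\lambda)M^\lambda[h]\bigr)d\lambda+(1-\lambda_0)D^{\lambda_0}[h].$$

By (4), $\|f^\lambda-(1-\lambda)\tilde f\|_1\le2\lambda\mathbb E_f(W-\hat W)$. The event $\chi_j=0$ forces the corresponding $W$ to be at least $\sqrt T$. All kernels have mass at most one, so we may replace each $f^\lambda$ by $(1-\lambda)\tilde f$ and each $\chi_j$ by 1, one factor at a time, at negligible total $L^1$ cost.

The last term then has negligible mass $(1-\lambda_0)^T$. The integrand becomes

$$T(1-\lambda)^n\,\mathbb E_\pi\Bigl[\frac1T\sum_{j=1}^Th_j\prod_{t\ne j}\tilde f_t\Bigr],$$

where $D^\lambda$ supplies the term $j=s$. The weight $T(1-\lambda)^n$ integrates to one up to a negligible error.

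Couple the epochs in sequence. This shows that $P$ and $Q$ are negligibly far in total variation from the transcript marginals of $(\prod U_e)R$ and $(\prod V_e)R$. Transferring the divergence multiplies the error by $1+k$, and data processing completes the proof. ∎

## V. A COMPARISON THAT SPANS ALL EPOCHS

The antipodal query can lose to another query because the positive part has a corner. We round that corner at scale $1/T$. After this single change, the antipodal query is optimal at each of the $ET$ steps, up to negligible error.

### A. Replacing one step

Call $G\in C^2(0,\infty)$ *$(\eta,\nu)$-regular* if $G''>0$ and, for all $r,r'>0$,

$$G''(r')\le G''(r)(1+\eta T\Delta)^\nu,\qquad\Delta=\max(r/r',r'/r)-1 .\tag{5}$$

Rescaling $G$ or its argument by a positive constant preserves this property. For a standard normal $Z$, let

$$(X^*,Y^*)=\bigl(e^{2\mu Z-2\mu^2},\,e^{\mu Z-\mu^2/2}\bigr).$$

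These are the ratios $(p/f,q/f)$ of the antipodal query.

**Lemma 4 (One-step replacement).** *For all $\sigma,\nu>0$ there is $\eta\in(0,1/2)$ such that the following holds for large $T$. Let $G$ be $(\eta,\nu)$-regular, let $u,v\in[1-\eta,1+\eta]$, and put*

$$F(x,y)=(v+y/T)\,G\Bigl(\frac{u+x/T}{v+y/T}\Bigr).$$

*Then every kernel (4) satisfies*

$$\mathbb E_{\tilde f}F(p/\tilde f,q/\tilde f)\le\mathbb EF(X^*,Y^*)+G''(u/v)\cdot\text{negligible}.$$

*Proof.* On both sides the two arguments have mean one. We may therefore subtract the affine Taylor part of $F$ at the origin and multiply by $T^2/G''(u/v)$. Keep the name $F$ for the result. With $r=(u+x/T)/(v+y/T)$, its Hessian is

$$\frac{G''(r)}{(v+y/T)\,G''(u/v)}\begin{pmatrix}1&-r\\-r&r^2\end{pmatrix}.$$

By (5), $G''(r)/G''(u/v)$ lies between $(1+2\eta(x+y))^{-\nu}$ and its reciprocal. So $F$ and its first two derivatives are bounded by one fixed polynomial in $x,y\ge0$. As $\eta\to0$ and $T\to\infty$, we also have $F_{xx}\to1$ and $F_{xy}\to-1$, uniformly over bounded $(x,y)$ and over $G,u,v$.

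*The angle.* Write $p=N(\mu a,I)$, $f=N(\mu a',I)$ and $\theta=1-\langle a,a'\rangle\in[0,2]$. Under $f$, the ratios $X=p/f$ and $Y=q/f$ have mean one. Their logarithms are Gaussian with covariance

$$\mu^2\begin{pmatrix}2\theta&\theta\\\theta&1\end{pmatrix}.$$

Put $I(\theta)=\mathbb E_fF(X,Y)$, so that $I(2)=\mathbb EF(X^*,Y^*)$. Gaussian integration by parts gives

$$I'(\theta)=\mu^2\,\mathbb E_f[X^2F_{xx}+XYF_{xy}].$$

All moments of $X$ and $Y$ are bounded in $\theta$. Hence $I'(\theta)$ tends uniformly to

$$\mu^2\,\mathbb E_f[X^2-XY]=\mu^2\bigl(e^{2\mu^2\theta}-e^{\mu^2\theta}\bigr).$$

This limit increases with $\theta$. Its average over $[\theta,2]$ is therefore at least its average over $[0,2]$, which is $(e^{2\mu^2}-1)^2/4$. For small $\eta$ and large $T$,

$$I(2)-I(\theta)\ge\tfrac18(e^{2\mu^2}-1)^2(2-\theta).\tag{6}$$

*The modified kernel.* Write $\tilde f=(1+\xi)f$, where $|\xi|\le1/2$. By (4), $\xi=\lambda'(1-W)$ up to a negligible error in $L^4(f)$, for a constant $0\le\lambda'\le2T^{-1/2}$. Expanding $(1+\xi)F(X/(1+\xi),Y/(1+\xi))$ in $\xi$ gives

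$$\mathbb E_{\tilde f}F(p/\tilde f,q/\tilde f)\le I(\theta)+\mathbb E_f[\xi F_1(X,Y)]+C\|\xi\|_4^2,$$

where $F_1=F-xF_x-yF_y$.

The variance of $\log W$ is $\mu^2\|a+a'\|^2=2\mu^2(2-\theta)$, so $\|1-W\|_4^2\le C(2-\theta)$. Its covariance with $\log X$ is $\mu^2\langle-a-a',a-a'\rangle=0$, and its covariance with $\log Y$ is $\mu^2(2-\theta)$. Tilting by $W$ shifts the Gaussian means by these covariances, so

$$\mathbb E_f[(1-W)F_1(X,Y)]=\mathbb E_f\bigl[F_1(X,Y)-F_1(X,e^{\mu^2(2-\theta)}Y)\bigr].$$

This is $O(2-\theta)$, because $\partial_yF_1=-xF_{xy}-yF_{yy}$ is polynomially bounded. The modification thus adds at most $CT^{-1/2}(2-\theta)$ and a negligible term. For large $T$, (6) absorbs the first of these. ∎

### B. Replacing every step

**Proposition 5 (Domination at a perturbed threshold).** *Fix $\sigma>0$ and $\nu\ge4$, and take $\eta$ from Lemma 4. Let $\zeta$ have density $\frac{\nu-1}2(1+|x|)^{-\nu}$, and put $N=\zeta/(\eta T)$. For $E\le T$, $0<k\le T$ and every analyst,*

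$$H(k)\le\mathbb E\,H_0\bigl(k(1+N)\bigr)+\text{negligible}.$$

*Proof.* Put $G_0(r)=\mathbb E(r-k(1+N))_+$ and $\Psi(U,V)=VG_0(U/V)$. Since $\mathbb EN=0$,

$$(U-kV)_+\le\Psi(U,V)\le U+CkV .\tag{7}$$

Also,

$$G_0''(r)=\frac{(\nu-1)\eta T}{2k}\bigl(1+\eta T|r/k-1|\bigr)^{-\nu}.$$

For $\eta T\ge1$, the inequality $|r-r'|\le r'\Delta$ gives

$$1+\eta T|r/k-1|\le(1+\eta T|r'/k-1|)(1+\eta T\Delta).$$

Thus $G_0$ is $(\eta,\nu)$-regular. Its formula also gives $r^2G_0''(r)\le CkT$.

Start from $\mathbb E_R\Psi(\prod U_e,\prod V_e)$. Working backward from the last step, replace each pair $(p_t/\tilde f_t,q_t/\tilde f_t)$ by an independent copy of $(X^*,Y^*)$. To treat one step, condition on its past, including the current $\lambda$ and $\pi$, and on the later pairs. The later pairs have already been replaced, so they are independent of this step.

Let $u,v$ be the contributions of the other $T-1$ steps to the current $U_e,V_e$. Let $\Pi,\Pi'$ be the products of the $U$'s and of the $V$'s over the other epochs. The objective has the form of Lemma 4 with the regular function $G(r)=\Pi'G_0(\Pi r/\Pi')$. If $u,v\in[1-\eta,1+\eta]$, then $G''(u/v)\le CkT\,\Pi'$. Since $\mathbb E\Pi'=1$, the expected cost on this event is negligible.

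Given the earlier epochs, the ratios summed in $u$ and $v$ have conditional mean one and bounded conditional moments of every order. By the Burkholder and Markov inequalities, the complementary event has negligible conditional probability. By (7) and Cauchy–Schwarz, its contribution is negligible too. Here we use that the earlier epochs' products have mean one and that the later epochs are independent with mean one.

There are at most $T^2$ replacements, and the final value is $\mathbb EH_0(k(1+N))$. Lemma 3 and (7) give the claim. ∎

### C. From divergences to epsilon

Let $L=\log(dP_S^{\otimes E}/dQ_S^{\otimes E})$, and let $\ell_P$ be its density under $P_S^{\otimes E}$. Fix a direction. Let $\Lambda$ be $L$ under $P_S^{\otimes E}$ in the forward direction, and $-L$ under $Q_S^{\otimes E}$ in reverse. If $\ell$ is the density of $\Lambda$, the divergence of the pair is

$$\delta_0(\varepsilon)=\int_\varepsilon^\infty(1-e^{\varepsilon-x})\ell(x)\,dx .$$

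Define $\varepsilon_0$ by $\delta_0(\varepsilon_0)=\delta$, and put

$$\ell_0=\ell(\varepsilon_0),\qquad m=\mu\sqrt{E/T},\qquad w=m/\sqrt{\log T}.$$

The next two lemmas hold under the assumptions of Theorem 1(a). They are proved in Appendices B and C.

**Lemma 6 (Local shape of the loss).** *We have $\varepsilon_0\asymp m\sqrt{\log T}$ and $\ell_0\ge cT^{-A}$. Moreover, $\ell(x)\asymp\ell_0$ for $|x-\varepsilon_0|\le w$, and $-\delta_0'(x)\asymp w\ell_0$ for $|x-\varepsilon_0|\le w/2$.*

**Lemma 7 (Gain from one query).** *For each $k>0$ there is an analyst, adaptive only at the last step, with*

$$H(k)-H_0(k)\ge c\,\ell_P(\log k)/T^2-CT^{-A-5}.$$

*Proof of Theorem 1(a).* Let $\delta_*$ be the supremum of the divergence over all analysts and inputs in the chosen direction, and let $|\varepsilon-\varepsilon_0|\le w/2$. Put $(k,\gamma)=(e^\varepsilon,1)$ in the forward direction and $(k,\gamma)=(e^{-\varepsilon},e^\varepsilon)$ in reverse. Then $k$, $\gamma$ and $k\gamma$ are at most $T$. By (3),

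$$\delta_*(\varepsilon)-\delta_0(\varepsilon)=\gamma\bigl(\sup H(k)-H_0(k)\bigr).$$

Differentiating twice gives $x^2H_0''(x)=\ell_P(\log x)$. In the reverse direction, $\ell(y)=e^y\ell_P(-y)$. In either direction, Lemma 6 therefore gives

$$\gamma\,\ell_P(\log k+y)\asymp\ell_0\qquad(|y|\le w/2).\tag{8}$$

Apply Proposition 5 with $\nu=3A+11$, and subtract the tangent of $H_0$ at $k$. On $|N|\le w/4$, the remainder times $\gamma$ is at most $C\ell_0N^2$ by (8), and $\mathbb EN^2\le C/T^2$. Since $H_0$ is 1-Lipschitz and $Tw\ge T^{1/3}$, the other values of $N$ contribute at most

$$2T\,\mathbb E\bigl[|N|;|N|>w/4\bigr]\le C(Tw)^{2-\nu}\le CT^{-A-3}.$$

This is $o(\ell_0/T^2)$. Lemma 7 and (8) supply the opposite inequality, so

$$\delta_*(\varepsilon)-\delta_0(\varepsilon)\asymp\ell_0/T^2 .$$

For $0\le y\le w/2$, Lemma 6 gives $\delta-\delta_0(\varepsilon_0+y)\asymp yw\ell_0$. The nonincreasing function $\delta_*$ therefore reaches $\delta$ at $\varepsilon_0+y$ with $y\asymp1/(wT^2)$. This value is $o(w)$, so it lies in the permitted range. Finally,

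$$\frac y{\varepsilon_0}\asymp\frac1{m^2T^2}=\frac{\sigma^2}{ET}.$$

The estimate holds in both directions, so it holds for the ratio of the two maxima. ∎

## VI. BOUNDS AT A THOUSAND BATCHES

For explicit constants we change the pivot density. Placing it where the signed kernel is negative leaves the positive tail untouched.

### A. Independent summands

Fix $k\ge1$ and put $K=k-1$. Let $h=p-kq$ in the forward direction and $h=q-kp$ in reverse. The following definitions use the scalar densities $q=N(0,1)$, $p=N(\mu,1)$ and $\bar p=N(-\mu,1)$.

Put $(f_\uparrow,f_\downarrow)=(\bar p,p)$ in the forward direction and $(p,\bar p)$ in reverse. Let $X_\uparrow=h_+/f_\uparrow$ under $f_\uparrow$, and let $X_\downarrow=h_-/f_\downarrow$ under $f_\downarrow$. Set

$$g=\mathbb EX_\uparrow,\qquad v_\downarrow=\mathbb EX_\downarrow^2,\qquad\kappa=1/q(h\le0),$$

$$\beta=\kappa\min\{e^{\mu^2/2}\sqrt{v_\downarrow},\,ke^{2\mu^2}\},\qquad\rho(\lambda)=\kappa\,\Phi\bigl(\sigma\log(\kappa\lambda)+\mu/2\bigr).$$

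Choose $\lambda_0\in(0,1)$ and $0<n_0\le(n-1)(1-\rho(\lambda_0))$, and put

$$\alpha=e^{-n_0\lambda_0}+n\int_0^{\lambda_0}e^{-n_0\lambda}\rho(\lambda)\,d\lambda .$$

Write $X\preceq X'$ if $\mathbb E(X-x)_+\le\mathbb E(X'-x)_+$ for all $x$. This orders the expectations of all nondecreasing convex functions.

**Lemma 8 (Independent upper law).** *For each $\lambda\le\lambda_0$ there is a variable $Z^\lambda$ such that $Z^\lambda_+$ has the law of $X_\uparrow$, $Z^\lambda_-\preceq X_\downarrow$ and $\mathbb EZ^\lambda\le\lambda\beta-K$, with the following property. If $\bar Z^\lambda$ is the average of $n$ independent copies, every conditional epoch divergence is at most*

$$\alpha g+n\int_0^{\lambda_0}e^{-n_0\lambda}\,\mathbb E(\bar Z^\lambda)_+\,d\lambda .\tag{9}$$

*Proof.* Consider one step, in any dimension, with common kernel $f$. By the Neyman–Pearson lemma, a set of $q$-measure $\Phi(z)$ has $p$-measure and $f$-measure in $[\Phi(z-\mu),\Phi(z+\mu)]$. Scalar half-lines attain the relevant extremes simultaneously. Hence, for $x\ge0$,

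$$\int(h-xf)_+\le\mathbb E(X_\uparrow-x)_+,\qquad\int(-h-xf)_+\le\mathbb E(X_\downarrow-x)_+ .\tag{10}$$

Take $\omega=\kappa q\mathbf 1\{h\le0\}$. Then $\omega(f\le\lambda\omega)\le\rho(\lambda)$. So $f^\lambda$ has mass at most $\bar m=1-\lambda(1-\rho(\lambda_0))$, and $\bar m^{n-1}\le e^{-n_0\lambda}$.

We also have $\int h_-\omega/f\le\beta$. The first entry of the minimum follows from Cauchy–Schwarz, (10) and $\int q^2/f=e^{\mu^2}$. The second follows from $h_-\le kq$ or $h_-\le kp$, together with $\int pq/f\le e^{2\mu^2}$.

For each possible $f$, take the law of $\bar mh/f$ under $f^\lambda/\bar m$, with its missing mass placed at zero. Add to this family the law of $h/f_\uparrow$ under $f_\uparrow$. Every member $Z$ has mean at most $\lambda\beta-K$. By (10), it also has $Z_+\preceq X_\uparrow$ and $Z_-\preceq X_\downarrow$.

The supremum of $\mathbb E(Z-x)_+$ over the family is convex in $x$ and vanishes at $+\infty$. After adding $x$, it tends at $-\infty$ to the supremum of the means. It therefore equals $\mathbb E(Z^\lambda-x)_+$ for some $Z^\lambda$ with that mean. For $x\ge0$ the added member attains the supremum, so $Z^\lambda_+$ has the law of $X_\uparrow$. The identity $(x-Z)_+=(Z-x)_++x-Z$ gives $Z^\lambda_-\preceq X_\downarrow$. For nonnegative, nondecreasing, convex $F$ we obtain

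$$\int f^\lambda F(h/f)\le\bar m\,\mathbb EF(Z^\lambda/\bar m).\tag{11}$$

By Lemma 2, $D^0[h]=D^{\lambda_0}[h]+\int_0^{\lambda_0}M^\lambda[h]\,d\lambda$. The positive part of the first term has mass at most $e^{-n_0\lambda_0}g$. For the second, fix $\lambda$ and $\pi$, and put $X_j=h_j/f_{j,\pi(j)}$. We have $f^\lambda\le f$ everywhere, with equality where $h>0$. So the signed density is at most

$$\omega_s\prod_{t\ne s}f^\lambda_{t,\pi(t)}\cdot\sum_{j\ne s}\bigl((X_j)_+-\chi_j(X_j)_-\bigr).$$

The positive part of the sum is nondecreasing and convex in each $X_j$. Apply (11) backward to the steps after $s$, which makes their summands independent of the pivot release.

At step $s$, each $\chi_j$ vanishes with probability at most $\rho(\lambda)$. The negative mass thus deleted is at most $\sum(X_j)_-$, and its mean is at most $\rho(\lambda)$ times that sum. By convexity, the expected positive part is at most

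$$\Bigl(\sum X_j\Bigr)_++\rho(\lambda)\sum(X_j)_+ .$$

Now apply (11) to the earlier steps. The result is $n\bar m^{n-1}\bigl(\mathbb E(\bar Z^\lambda)_++\rho(\lambda)g\bigr)$, and integration gives (9). ∎

### B. An explicit epoch bound

Put $\Gamma(x)=\mathbb E(X_\uparrow-nx)_+$ and $e_2(x)=e^x-1-x$. For $J>0$, put $\hat X=\min(X_\uparrow,nJ)$ and

$$m_0=\frac\beta{n_0}-K-\Gamma(J),\qquad m_1=\frac Kn+\frac\beta{n_0},\qquad m_2=\frac{\mathbb EX_\uparrow^2+v_\downarrow}n+2m_1^2 .$$

**Proposition 9 (Finite accountant).** *Every conditional epoch divergence is at most $\alpha g+(n/n_0)(I_1+I_2)$. One may take $I_1=\Gamma(J)$ or, in the forward direction with $J<K$,*

$$I_1=\Gamma(K)+m_1|\Gamma'(K)|+m_2\,\frac{\Gamma(J)-\Gamma(K)-(K-J)|\Gamma'(K)|}{(K-J)^2}.\tag{12}$$

*One may take either of the following, where $0<\tau<n_0/\beta$:*

$$I_2=\tfrac12\Bigl(m_0+\sqrt{m_0^2+(\mathbb E\hat X^2+v_\downarrow)/n+(\beta/n_0)^2}\Bigr),\tag{13}$$

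$$I_2=\frac{\exp\{-\tau(K+\Gamma(J))+n\mathbb Ee_2(\tau\hat X/n)+n\mathbb Ee_2(-\tau X_\downarrow/n)\}}{e\tau\,(1-\tau\beta/n_0)}.\tag{14}$$

*Proof.* The bounds below are nonnegative and are defined for all $\lambda\ge0$. We may therefore extend the integral in (9) and regard $\lambda$ as exponential with rate $n_0$.

Clip the summands at $nJ$, one at a time. Let $S$ be the contribution of the other $n-1$ summands to the average before any clipping. Each clipping lowers the expected positive part by at most $n^{-1}\mathbb E\Gamma(\max(J,-S))$. The total is at most $\Gamma(J)$.

For (12), let $M=S-\mathbb E[S\mid\lambda]+K/n+\lambda\beta$. Then $-S\ge K-M$, $\mathbb EM=m_1$ and $\mathbb EM^2\le m_2$. Where $X_\uparrow>0$, it is an increasing convex function of a Gaussian variable lying above its mean. Its density therefore decreases, and so does $\Gamma''$. Consequently

$$\bigl(\Gamma(K-M)-\Gamma(K)-M|\Gamma'(K)|\bigr)/M^2$$

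increases for $M\le K-J$. Bounding it by its value at $K-J$ gives a quadratic majorant of $\Gamma(K-M)$ on that range. Beyond $K-J$, the same quadratic exceeds $\Gamma(J)$. Its expectation is at most (12).

Given $\lambda$, the clipped average has mean at most $\lambda\beta-K-\Gamma(J)$ and variance at most $(\mathbb E\hat X^2+v_\downarrow)/n$. Raise its mean to that bound. The inequality $\mathbb EY_+\le(\mathbb EY+\sqrt{\mathbb EY^2})/2$ gives (13). For (14), use $y_+\le e^{\tau y-1}/\tau$, independence, $1+y\le e^y$ and $Z^\lambda_-\preceq X_\downarrow$. ∎

### C. Five epochs

Take $n=999$ and $n_0=990$. The thresholds are $k_j=r^j$, with $r=1.5$ at $\sigma=1$ and $r=1.05$ at $\sigma=2$. Appendix A gives the remaining parameters and the formulas behind Table I.

**TABLE I.** Upper bounds on the forward $I_1$ and $I_2$, and a bound $d_j$ valid in both directions at $k_j$.

| $j$ | $I_1$, $\sigma=1$ | $I_2$, $\sigma=1$ | $d_j$, $\sigma=1$ | $I_1$, $\sigma=2$ | $I_2$, $\sigma=2$ | $d_j$, $\sigma=2$ |
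|---|---|---|---|---|---|---|
| 0 | 2.65e-2 | 5.2e-2 | 8.0e-2 | 4e-7 | 1.51e-2 | 1.55e-2 |
| 1 | 9.1e-3 | 1.5e-3 | 1.2e-2 | 3.3e-4 | 2.0e-3 | 2.4e-3 |
| 2 | 1.87e-3 | 2.4e-4 | 2.2e-3 | 9.4e-6 | 4.6e-5 | 5.8e-5 |
| 3 | 6.1e-4 | 2.5e-5 | 6.6e-4 | 8.8e-7 | 7.5e-7 | 1.7e-6 |
| 4 | 2.26e-4 | 4e-6 | 2.4e-4 | 1.46e-7 | 1.3e-8 | 1.7e-7 |
| 5 | 8.6e-5 | 7e-7 | 9.0e-5 | 3.4e-8 | 5e-10 | 3.6e-8 |
| 6 | 3.22e-5 | 2e-7 | 3.4e-5 | 9.6e-9 | 2e-10 | 1.0e-8 |
| 7 | 1.17e-5 | 3e-8 | 1.25e-5 | 3.2e-9 | 1e-11 | 3.4e-9 |
| 8 | 4.0e-6 | 6e-9 | 4.2e-6 | 1.2e-9 | 1e-11 | 1.25e-9 |
| 9 | 1.29e-6 | 1e-9 | 1.35e-6 | 4.8e-10 | 1e-12 | 5.0e-10 |
| 10 | 3.85e-7 | 2e-10 | 4.0e-7 | 2.1e-10 | 1e-12 | 2.2e-10 |
| 11 | 1.05e-7 | 4e-11 | 1.1e-7 | | | |
| 12 | 2.55e-8 | 8e-12 | 2.7e-8 | | | |
| 13 | 5.5e-9 | 2e-12 | 5.7e-9 | | | |
| 14 | 1.03e-9 | 4e-13 | 1.1e-9 | | | |
| 15 | 1.62e-10 | 8e-14 | 1.7e-10 | | | |
| 16 | 2.13e-11 | 2e-14 | 2.2e-11 | | | |

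*Proof of Theorem 1(b).* Extend each sequence $d_j$ by its last value $d_\infty$, and put

$$s_j=\frac{rd_{j-1}-(1+r)d_j+d_{j+1}}{r-1}\qquad(j\ge1).$$

These numbers are nonnegative. Consider the law with mass $s_j$ at $j$, mass $r^{-j}s_j$ at $-j$, and mass $d_\infty$ at $+\infty$. The remaining mass, which is $0.648$ at $\sigma=1$ and $0.4605$ at $\sigma=2$, goes to zero.

This law and its mirror image form a finite rational pair with privacy loss $j\log r$ at $j$. In both directions, its profile is the linear interpolation of the points $(k_j,d_j)$, as in [15]. Profiles are convex and nonincreasing in $k$. Together with (3), this shows that the pair dominates every conditional epoch. By [14, Thm. 10], if a pair dominates each stage at every history, its product dominates the adaptive composition.

At $\sigma=1$, the five-fold convolution has masses at most $1.46\cdot10^{-8}$, $4.9\cdot10^{-9}$ and $1.66\cdot10^{-9}$ at 18, 19 and 20. Its mass above 20, including infinity, is at most $9.7\cdot10^{-10}$. At $\varepsilon=17\log1.5<6.9$, both divergences are therefore at most

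$$\bigl(\tfrac13\cdot14.6+\tfrac59\cdot4.9+\tfrac{19}{27}\cdot1.66+0.97\bigr)10^{-9}<9.8\cdot10^{-9}.$$

At $\sigma=2$, the masses at 11 through 14 are at most $136$, $21.5$, $5.2$ and $1.3$ in units of $10^{-9}$. The mass above 14 is at most $1.5\cdot10^{-9}$. At $\varepsilon=0.5$, both divergences are at most

$$(0.0361\cdot136+0.082\cdot21.5+0.126\cdot5.2+0.168\cdot1.3+1.5)10^{-9}<9.1\cdot10^{-9}.$$

For one epoch at $\sigma=1$, apply Proposition 9 at $k=e^{5.13}$. With $J=K/2$ and $\tau=30/K$, formulas (12) and (14) give a forward bound below $9.6\cdot10^{-9}$. The reverse parameters of Appendix A give a bound below $10^{-10}$. ∎

## VII. LIMITATIONS

Theorem 1(a) identifies the order of the gap but not its leading constant. Its constants are not explicit, and it does not cover noise that shrinks with $T$ or superpolynomially small $\delta$. In particular, it does not show that the gap is small at $T=1000$. Part (b) is a separate argument, and its brackets remain open. Both parts assume fresh hidden permutations, zero-out adjacency and exact Gaussian noise.

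## OPEN SCIENCE

Part (a) uses no numerical input. The decimals in part (b) come from the stated formulas, evaluated in ordinary decimal arithmetic and rounded upward with slack. Unlike those of [3], they have not been checked by interval-arithmetic software. No proof here has been formalized.

## LLM USAGE CONSIDERATIONS

This paper was written by Claude, an AI model.

## REFERENCES

[1] L. Chua et al., "How private are DP-SGD implementations?" ICML, 2024.

[2] L. Chua et al., "Scalable DP-SGD: Shuffling vs. Poisson subsampling," NeurIPS, 2024.

[3] Manuscript on certified accounting for multi-epoch shuffled training through null clones, supplied without title or author names.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[5] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones," FOCS, 2021.

[6] Ú. Erlingsson et al., "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

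[7] B. Balle et al., "Privacy amplification via random check-ins," NeurIPS, 2020.

[8] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154.

[9] L. Chua et al., "Balls-and-bins sampling for DP-SGD," arXiv:2412.16802.

[10] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," NeurIPS, 2025.

[11] M. van Dijk and M. B. Ertan, "Trade-off functions for DP-SGD with subsampling based on random allocation," arXiv:2605.06259.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, 2013.

[13] D. Fuk and S. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, 1971.

[14] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," AISTATS, 2022.

[15] V. Doroshenko et al., "Connect the dots: Tighter discrete approximations of privacy loss distributions," PoPETs, 2022.

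## APPENDIX A. EVALUATING THE TABLE

### A. The pivot charge

At $k=1$ the two directions coincide, so only the forward one is evaluated there. In every case used, $\kappa\le2.3$. Take $\lambda_0=0.013$ at $\sigma=1$ and $\lambda_0=0.035$ at $\sigma=2$. Then $\rho(\lambda_0)<0.004$, which permits $n_0=990$.

For a positive integer $i$, Markov's inequality gives $\rho(\lambda)\le\kappa(\kappa\lambda)^ie^{i(i+1)\mu^2/2}$. Hence

$$\alpha\le e^{-n_0\lambda_0}+\frac n{n_0}\,\kappa\,i!\,(\kappa/n_0)^ie^{i(i+1)\mu^2/2}.$$

The choice $i=4$ gives $\alpha<4\cdot10^{-5}$ at $\sigma=1$. The choice $i=10$ gives $\alpha<10^{-13}$ at $\sigma=2$.

### B. The forward direction

Solving $h=nx\bar p$ gives the threshold

$$y_x=\sigma\log\frac{k+\sqrt{k^2+4nxe^{-\mu^2}}}2+\frac\mu2 .$$

The inputs of Proposition 9 are $g=\Gamma(0)$, $\kappa=1/\Phi(y_0)$ and

$$\begin{aligned}\Gamma(x)&=\Phi(\mu-y_x)-k\Phi(-y_x)-nx\Phi(-\mu-y_x),\qquad|\Gamma'(x)|=n\Phi(-\mu-y_x),\\ \mathbb EX_\uparrow^2&=e^{4\mu^2}\Phi(3\mu-y_0)-2ke^{2\mu^2}\Phi(2\mu-y_0)+k^2e^{\mu^2}\Phi(\mu-y_0),\\ v_\downarrow&=\Phi(y_0-\mu)-2k\Phi(y_0)+k^2e^{\mu^2}\Phi(y_0+\mu),\\ \mathbb E\hat X^2&=2n\int_0^Jx|\Gamma'(x)|\,dx,\qquad n\mathbb Ee_2(\tau\hat X/n)=\int_0^J\tau(e^{\tau x}-1)|\Gamma'(x)|\,dx .\end{aligned}$$

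The term of (14) containing $X_\downarrow$ is at most $\tau^2v_\downarrow/(2n)$.

Row 0 uses $J=0.15$, $I_1=\Gamma(J)$ and (13). The other rows use $J=K/2$, (12) and (14), except that row 1 at $\sigma=2$ uses $I_1=\Gamma(J)$. At $\sigma=1$, take $\tau=(2j+4)/K$. At $\sigma=2$, take $\tau=60$ for $j=1,6,7$, $\tau=80$ for $2\le j\le5$, and $\tau=50$ for $j\ge8$.

For example, at $\sigma=1$ and $j=8$ the values of $\Gamma(K)$, $\Gamma(J)$ and $K|\Gamma'(K)|$ are about $3.85$, $13.5$ and $7.42$ in units of $10^{-6}$. Also $m_1/K\approx0.0038$ and $4m_2/K^2\approx0.0116$. Thus $I_1\approx3.95\cdot10^{-6}$.

### C. The reverse direction

Here $\kappa=1/\Phi(\sigma\log k-\mu/2)$, and $I_1=\Gamma(J)$ is the Gaussian profile $\int(p-(k+nJ)q)_+$. The second moments of $X_\uparrow$ and $X_\downarrow$ are $k^2$ times the forward second moments of $X_\downarrow$ and $X_\uparrow$ at $1/k$. At $\sigma=2$, the forward choices of $J$ and $\tau$ in (14) again give at most $d_j$.

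At $\sigma=1$, take $J=2/\tau$ and $\tau=z/k$, with $z=14$ at $k=1.5$ and $z=50$ at the larger thresholds. We use $e_2(x)\le1.1x^2$ on $[0,2]$ and $e_2(-x)\le0.402x^{3/2}$ for $x\ge0$. Moreover $\mathbb EX_\uparrow^2\le e-1$, $\mathbb EX_\downarrow^{3/2}\le(ek)^{3/2}$ and $\beta\le16.1k$. Hence

$$I_2\le\frac{k\exp\{-z(1-1/k)+0.0571z^{3/2}+0.002z^2/k^2\}}{ez\,(1-z/61)} .$$

The resulting divergence bound is below $0.0116$ in row 1 and below $d_j/5$ in every later row.

## APPENDIX B. THE LOSS OF THE PRODUCT PAIR

We prove Lemma 6. Put $B=A+5$. Let $z_{e,t}$ be the coordinates of the product of (1), divided by $\sigma$. Then

$$L=\sum_e\log\frac{\sum_tX_{e,t}}{\sum_tY_{e,t}},\qquad X_{e,t}=e^{2\mu z_{e,t}-2\mu^2},\quad Y_{e,t}=e^{\mu z_{e,t}-\mu^2/2}.$$

*A Gaussian component.* Let $\bar z$ be the mean of all $ET$ coordinates. The difference $L-\mu E\bar z$ depends only on the centered coordinates $z_{e,t}-\bar z$. Under either law, $\bar z$ is Gaussian with variance $1/(ET)$ and is independent of them. Thus, given the centered coordinates, $L$ is Gaussian with variance $m^2$.

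The $N(0,m^2)$ density satisfies

$$\varphi_m(x+y)\le C\bigl(\varphi_m(x)+T^{-B}\bigr)\qquad(|y|\le w).\tag{15}$$

Indeed, the ratio $\varphi_m(x+y)/\varphi_m(x)$ is bounded when $|x|\le C'm\sqrt{\log T}$. For larger $|x|$ and a suitable $C'$, the left side is at most $T^{-B}$. By averaging, $\ell$ satisfies (15) as well.

*The gradient.* By symmetry, we may put the shifted coordinate first in each epoch. Then $\Lambda$ is a smooth function of a standard Gaussian vector, and

$$\frac{\partial L}{\partial z_{e,t}}=\frac{2\mu X_{e,t}}{\sum_jX_{e,j}}-\frac{\mu Y_{e,t}}{\sum_jY_{e,j}} .$$

Outside a negligible event, both denominators are at least $T/2$ and both sums of squares are at most $CT$, in every epoch. There $\|\nabla L\|\le Cm$, and everywhere $\|\nabla L\|\le3\mu\sqrt E$. The Poincaré inequality gives $\operatorname{Var}\Lambda\le\mathbb E\|\nabla L\|^2\le Cm^2$.

By the same formula, moving the $E$ shifts from $\mu$ to $2\mu$ raises $\mathbb EL$ by at most $CE/T$. That increase is the sum of the two relative entropies, so $0\le\mathbb E\Lambda\le Cm^2$. Let $S(x)=\Pr(\Lambda>x)$. Since $m\le\mu$, there is $x_1\in(0,Cm]$ with $S(x_1-w)\le1/2$.

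*The tail.* Gaussian isoperimetry states that a set of measure $S\le1/2$ has Gaussian perimeter at least $\varphi_1(\Phi^{-1}(S))$. This function increases on $[0,1/2]$ and is at least $cS\sqrt{\log(1/S)}$ there. For $x\ge x_1$, the coarea formula gives

$$cw\,S(x)\sqrt{\log(1/S(x))}\le\mathbb E\bigl[\|\nabla\Lambda\|;\,x-w<\Lambda\le x\bigr].$$

With the gradient bound and (15), this yields

$$S(x)\sqrt{\log(1/S(x))}\le Cm\bigl(\ell(x)+T^{-B}\bigr).\tag{16}$$

The statistic $\bar z$ alone is a Gaussian shift experiment with displacement $m$. Hence $\delta_0(\varepsilon)\ge(1-e^{-m})\Phi(-\varepsilon/m-1)$. This exceeds $1/T$ at $\varepsilon=\frac m2\sqrt{\log T}$, so $\varepsilon_0>\frac m2\sqrt{\log T}\ge2x_1$.

On $[x_1,\varepsilon_0]$ we have $S\ge\delta\ge T^{-A}$, so the term $T^{-B}$ in (16) can be absorbed. The derivative of $\sqrt{\log(1/S)}$ is then at least $c/m$, and

$$c\,\varepsilon_0/m\le\sqrt{\log(1/S(\varepsilon_0))}\le\sqrt{A\log T}.$$

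This proves $\varepsilon_0\asymp m\sqrt{\log T}$ and $\log(1/S(\varepsilon_0))\ge c\log T$. Now (16) gives $T^{-A}\le S(\varepsilon_0)\le Cw\ell_0$, and hence $\ell_0\ge cT^{-A}$.

Applying (15) in both orders gives $\ell\asymp\ell_0$ within distance $w$ of $\varepsilon_0$. Finally, $-\delta_0'(x)=\int_x^\infty e^{x-y}\ell(y)\,dy$. For $|x-\varepsilon_0|\le w/2$, this lies between $cw\ell_0$ and $S(x)\le Cw\ell_0$. ∎

## APPENDIX C. THE GAIN FROM THE LAST QUERY

We prove Lemma 7 with the switching rule of [3, App. B], using the notation of Appendix B. Take $b=1$ and use the antipodal query before the last step. Let $R_0$ be the law under which all $z_{e,t}$ are independent standard normals.

Let $\Pi$ and $\Pi'$ be the products of $T^{-1}\sum_tX_{e,t}$ and of $T^{-1}\sum_tY_{e,t}$ over the first $E-1$ epochs. Put

$$u=\frac1T\sum_{t<T}X_{E,t},\qquad v=\frac1T\sum_{t<T}Y_{E,t},\qquad k'=\frac{k\Pi'}\Pi,\qquad r=T(u-k'v).$$

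The analyst changes the final value of the differing item to $-1$ exactly when $r>0$. With the scalar densities of Section VI,

$$H(k)-H_0(k)=T^{-1}\,\mathbb E_{R_0}\bigl[\Pi\,\Omega(r,k');\,r>0\bigr],$$

$$\Omega(r,k')=\int\bigl((r+1)\bar p-k'q\bigr)_+-\int(r\bar p+p-k'q)_+ .$$

As shown in [3], $\Omega>0$ for $r,k'>0$. Indeed, $r\bar p+p-k'q$ is a proper mixture of $(r+1)\bar p-k'q$ and its reflection, and these have opposite signs on a set of positive measure. By continuity, $\Omega\ge c$ on $[\frac12,3]\times[\frac12,2]$.

Put $L'=\log(\Pi u/(\Pi'v))$, and define the events

$$\mathcal G=\{u,v\in[0.9,1.1],\ X_{E,T},Y_{E,T}\le T^{1/4}\},\qquad\mathcal A=\{1/T\le L'-\log k\le2/T\}.$$

Since $L'-\log k=\log(u/(k'v))$, the point $(r,k')$ lies in the rectangle above on $\mathcal G\cap\mathcal A$. On $\mathcal G$, the density of $P_S^{\otimes E}$ with respect to $R_0$ is $\Pi(u+X_{E,T}/T)\le2\Pi$. Therefore

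$$H(k)-H_0(k)\ge(c/T)\,P_S^{\otimes E}(\mathcal G\cap\mathcal A).$$

Under $P_S^{\otimes E}$, the complement of $\mathcal G$ is negligible. The difference $L-L'$ depends only on the centered coordinates, and $|L-L'|\le2T^{-3/4}\le w/2$ on $\mathcal G$.

Condition on centered coordinates with $|L-L'|\le w/2$. Then $\mathcal A$ asks the Gaussian variable $L$ to fall in an interval of length $1/T$ within distance $w$ of $\log k$. Apply (15) and average. The excluded coordinates have negligible probability, and $\varphi_m\le1/m$, so

$$P_S^{\otimes E}(\mathcal G\cap\mathcal A)\ge c\,\ell_P(\log k)/T-CT^{-B}.$$

Substituting this in the preceding display proves the lemma. ∎
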